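# Contextual Bandits with Black-Box Stochastic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with stochastic experts, a reward collected under one expert is reused for the others through likelihood ratios. We ask whether this *information leakage* survives when the $N$ experts return an arm but no probabilities. With independent draws, recovering it takes a number of draws per expert nearly linear in the number of arms. We show that one draw per expert suffices if the experts share their Gumbel noise. The two divergence assumptions of Sen et al. then lead to very different regret. If the pairwise log-divergences are at most $M$, the minimax regret is $\Theta(\sqrt{(M+\log N)T\log N})$, close to what known probabilities give. If only the chi-square terms are bounded, by $\sigma^2$, it is $\Theta(N^{1/4}\sqrt{\sigma T})$, and of order $(\sigma T)^{2/3}$, up to a logarithm, at shorter horizons. Over long horizons, no other symmetric way of correlating the draws does better.

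## 1 Introduction

Recommendation and advertising systems often choose among several randomized models. Sen, Shanmugam, Sharma and Shakkottai [1] formalized this as a contextual bandit whose $N$ experts are conditional distributions $\pi_i(v|x)$ over $K$ arms. A reward obtained under expert $j$ is informative about expert $i$ once it is multiplied by $\pi_i(v|x)/\pi_j(v|x)$. Their regret bounds therefore involve a divergence between the experts in place of $K$. They give one bound for a log-divergence $M$ and another for a chi-square term $\sigma^2$.

This approach needs the experts' probabilities. A model served by another party may reveal only a sampled answer, and when contexts do not recur its probabilities cannot be learned over time. The learner can still run EXP4 [5] on the sampled answers, but the factor $\sqrt K$ then returns. We therefore ask:

*Does information still leak between stochastic experts when no likelihood ratio can be computed?*

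The answer depends on the joint law of the experts' draws, which plays no role in [1]. It also depends on which divergence is bounded. With known probabilities the log-divergence is redundant, since $\sigma^2\le M$ and a bound on $\sigma^2$ suffices [3]. With black boxes, only the log-divergence gives $\sqrt T$ regret with a polylogarithmic dependence on $N$.

### 1.1 Main Contributions

**(i) (Leakage through Shared Noise):** Suppose every expert samples by the Gumbel-max rule with the same noise. We show that the experts recommend, on average, at most $M+2\log N$ distinct arms, and at most $2\sigma\sqrt N$. A learner can exploit this knowing only which experts agree with the arm it played.

**(ii) (Matching Regret Bounds):** We obtain the last two rows below, for the parameter ranges given in Section 6.

| Access to the experts | Log-divergence $M$ | Chi-square term $\sigma^2$ |
|---|---|---|
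| Known probabilities [3] | $O(\sqrt{MT\log N})$ | $O(\sigma\sqrt{T\log N})$ |
| One draw each, shared noise | $\Theta(\sqrt{(M+\log N)T\log N})$ | $\Theta(N^{1/4}\sqrt{\sigma T})$ |
| Up to $K/N$ independent draws each | $\tilde\Theta(\sqrt{NT})$ | $\tilde\Theta(\sqrt{NT})$ |

**(iii) (Optimality among Samplers):** For long horizons, the lower bounds in the middle row hold for every coupling that treats the experts symmetrically. This includes couplings computed with full knowledge of all the experts.

## 2 Related Work

The bounds of [1] were made independent of the horizon by Sharma et al. [2] and, in the related model of mediator feedback, by Metelli et al. [4]. Worst-case bounds that improve with the similarity of the experts are due to McMahan and Streeter [6], Eldowa et al. [3] and Cesa-Bianchi et al. [8]. These results use the experts' probabilities.

The closest work is the treatment of empirical experts in [2]. There the context set is finite, and the probabilities are estimated beforehand from a number of samples at least linear in $K$. Our upper bounds for shared noise allow arbitrary contexts and estimate no probabilities.

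Coupling through shared randomness goes back at least to Broder [10] and Kleinberg and Tardos [11]. Our counting lemmas use the exponential-race calculations found in Angel and Spinka [12] and Li and Anantharam [13]. Shared Gumbel noise has been applied to counterfactual evaluation [14] and speculative decoding [15].

The learning rules we use are known: EXP4 [5], implicit exploration [7] and Tsallis regularization [8]. Our lower bounds hide one good expert among many, as in [5, 9]. The additional difficulty here is that the experts must stay close in divergence and the rewards cannot depend on the sampling noise.

## 3 Problem Setting and Definitions

There are $N\ge2$ experts and $K$ arms. Contexts are i.i.d. Playing arm $v$ in context $x$ gives a reward in $[0,1]$ with mean $f(x,v)$. Write $\mathbb E_i$ for expectation over the context $X$ and $V\sim\pi_i(\cdot|X)$, and let $\mu_i=\mathbb E_i f(X,V)$.

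**Definition 1.** A *sampler* assigns to every $N\times K$ stochastic matrix a distribution on $[K]^N$ whose marginals are the rows. We require that permuting the rows permutes the coordinates accordingly.

**Black-Box Experts:** In round $t$ the learner sees $x_t$ and the *advice* $(V_1,\dots,V_N)$, drawn afresh by the sampler from the rows $\pi_i(\cdot|x_t)$. It plays any arm $v_t$ and sees the reward $Y_t$. It knows $N,K,T$, the sampler and the divergence bound below. It does not know the experts, and it does not see the sampler's internal noise.

**Regret:** Let $R(T)=T\max_i\mu_i-\mathbb E\sum_{t\le T}Y_t$. This equals the regret in [1] for learners that, like ours, follow an expert chosen without looking at the current round.

### 3.1 Divergence Metrics

Let $r_{ij}=\pi_i(V|X)/\pi_j(V|X)$. The two measures of [1] can be written as
$$M_{ij}=\log\mathbb E_i[e^{r_{ij}}],\qquad \sigma_{ij}^2=\mathbb E_i[r_{ij}].$$

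**Assumption 1.** $M_{ij}\le M$ for all $i,j$.

**Assumption 2.** $\sigma_{ij}\le\sigma$ for all $i,j$.

## 4 A Meta-Algorithm

The algorithm has a learning rate $\eta>0$, a parameter $\gamma\ge0$ and a regularizer, either $\psi(p)=p\log p$ or $\psi(p)=-4p^{3/4}$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Let $p_t$ minimize $\eta\sum_{s<t}\langle p,\hat\ell_s\rangle+\sum_i\psi(p_i)$ over distributions $p$ on $[N]$.
2. Draw $k(t)\sim p_t$, play $v_t=V_{k(t)}$ and observe $Y_t$.
3. With $q_t(v)=\sum_{i:V_i=v}p_{t,i}$, set
$$\hat\ell_{t,i}=\frac{(1-Y_t)\mathbf 1\{V_i=v_t\}}{q_t(v_t)+\gamma}.$$

The denominator is computed from the learner's own weights. The variance of the estimates is governed by the number of distinct arms in the advice, which we bound next.

## 5 The Race Sampler and Counting Bounds

**Race Sampler:** Draw independent standard exponentials $\xi_1,\dots,\xi_K$ and set
$$V_i=\arg\min_v\ \xi_v/\pi_i(v|x).$$
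This is Gumbel-max sampling with a common seed, and it requires no communication between the experts. For $I\subseteq[N]$, let $D(I)=|\{V_i:i\in I\}|$.

**Lemma 1.** For the race sampler,
$$\mathbb E D([N])\le\log\sum_{i,j}e^{M_{ij}}.$$
Under Assumption 1 this is at most $M+2\log N$.

**Lemma 2.** Under Assumption 2, for $\tau>0$ the set $B_\tau=\{v:\xi_v\le\tau\pi_1(v|X)\}$ satisfies
$$\mathbb E|B_\tau|\le\tau,\qquad \mathbb P(V_i\notin B_\tau)\le\frac{\sigma^2}{2\tau}\quad\text{for all }i.$$
Consequently $\mathbb ED(I)\le2\sigma\sqrt{|I|}$ for every $I$.

**Intuition:** The shared noise produces a short list of arms, and an expert leaves this list only for an arm where its likelihood ratio is large. Assumption 1 makes large ratios exponentially rare. Assumption 2 allows each expert to put mass about $\sigma/\sqrt N$ on a favourite arm of its own. Other experts sometimes visit that arm too, and importance sampling gives these visits a large weight. A learner without probabilities cannot recognize them.

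## 6 Theoretical Results

Below, $c$ and $C$ are positive universal constants. A lower bound means that every learner incurs the stated regret on some instance that satisfies the assumption, for a suitable $K$ unless $K$ is specified.

**Theorem 1.** Consider the race sampler under Assumption 1.

(i) Algorithm 1 can be tuned so that $R(T)\le\sqrt{2(M+2\log N)T\log N}$.

(ii) If $N\ge C$, $2\le M\le N^{1/20}$ and $T\ge N$, there is a lower bound of $c\sqrt{(M+\log N)T\log N}$.

**Theorem 2.** Consider the race sampler under Assumption 2.

(i) Algorithm 1 can be tuned so that
$$R(T)\le\min\left\{7N^{1/4}\sqrt{\sigma T},\ 3(\sigma T)^{2/3}(\log N)^{1/3}\right\}.$$

(ii) If $N\ge C$, $2\le\sigma\le\sqrt N$ and $T\ge C\sigma^2$, there is a lower bound of
$$c\min\left\{N^{1/4}\sqrt{\sigma T},\ (\sigma T)^{2/3}\right\}.$$

The bounds of Theorem 2 match up to a constant once $T\ge N^{3/2}/\sigma$. We prove the upper bounds in Appendix A and the lower bounds in Appendix B.

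One might hope that a better coupling could encode the missing ratios in the advice. The next theorem, proved in Appendix C, rules this out in the long run.

**Theorem 3.** Fix any sampler, and let $N\ge C$.

(i) Under Assumption 1 with $2\le M\le N^{1/20}$ and $T\ge e^{N^2}$, there is a lower bound of $c\sqrt{(M+\log N)T\log N}$.

(ii) Under Assumption 2 with $2\le\sigma\le\sqrt N$ and $T\ge N^6$, there is a lower bound of $cN^{1/4}\sqrt{\sigma T}$.

Our last result, proved in Appendix D, shows how many independent draws are needed to replace one coupled draw.

**Theorem 4.** Suppose instead that each round provides $m\le K$ independent draws from every expert, with $K$ even. Let $n=\min\{N,\lfloor K/m\rfloor\}$.

(i) If $C\log(2nm)\le n\le T$, there is a lower bound of $c\sqrt{nT}/\log^2(2nm)$, even when all likelihood ratios are at most $2$.

(ii) Under Assumption 1, regret $C\sqrt{T\min\{N,\ M\log N+(K/m)\log^2N\}}$ is attainable.

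**Remark 1.** The instances for Theorems 1, 2 and 4 satisfy the divergence bounds at every context. Theorem 3 uses the fact that the divergences of [1] are averages over contexts. We have not optimized its horizons.

## Conclusion

Shared sampling noise can replace likelihood ratios as the source of information leakage. Under the log-divergence, the cost is to replace $M$ by $M+\log N$. Under the chi-square divergence, the cost is polynomial in $N$. A factor $(\log N)^{1/3}$ remains open at short horizons in Theorem 2. We have not treated gap-dependent regret, or learners that can see or choose the noise.

## A Upper Bounds

**Proof of Lemma 1.** We may assume all $M_{ij}$ are finite, so the experts have a common support at almost every context. Fix such a context, and on that support let $\overline\pi=\max_i\pi_i$ and $\underline\pi=\min_i\pi_i$.

If some expert recommends $v$, then $\xi_v/\overline\pi(v)\le\xi_u/\underline\pi(u)$ for all $u\ne v$. This event has probability
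$$\frac{\overline\pi(v)}{\overline\pi(v)+\sum_{u\neq v}\underline\pi(u)}\le\frac{\overline\pi(v)}{\|\underline\pi\|_1}.$$
Summing over $v$, and using Cauchy–Schwarz, Jensen's inequality and $\|\overline\pi\|_1\ge1$, we get
$$\mathbb E[D([N])\mid x]\le\frac{\|\overline\pi\|_1}{\|\underline\pi\|_1}\le\sum_v\frac{\overline\pi(v)}{\|\overline\pi\|_1}\frac{\overline\pi(v)}{\underline\pi(v)}\le\log\sum_v\overline\pi(v)e^{\overline\pi(v)/\underline\pi(v)}\le\log\sum_{i,j}\sum_v\pi_i(v)e^{\pi_i(v)/\pi_j(v)}.$$
Average over the context and apply Jensen's inequality again. ∎

**Proof of Lemma 2.** The first bound follows from $\mathbb P(\xi_v\le a)\le a$. The winning time $\xi_{V_i}/\pi_i(V_i|X)$ is a standard exponential independent of $(X,V_i)$. Since $e^{-a}\le1/(2a)$ for $a>0$,
$$\mathbb P(V_i\notin B_\tau)=\mathbb E_i e^{-\tau/r_{i1}}\le\sigma^2/(2\tau).$$
Finally $D(I)\le|B_\tau|+\sum_{i\in I}\mathbf 1\{V_i\notin B_\tau\}$. Take $\tau=\sigma\sqrt{|I|}$. ∎

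**Proof of Theorems 1(i) and 2(i).** We use the standard bound for follow-the-regularized-leader with nonnegative losses [16, Chapters 26 and 28]. For either regularizer and every $k$,
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_{t,k}\big)\le\frac{H}{\eta}+\frac\eta2\sum_{t,i}\frac{\hat\ell_{t,i}^2}{\psi''(p_{t,i})},\tag{1}$$
where $H=\log N$ for $p\log p$, and $H=4N^{1/4}$ for $-4p^{3/4}$.

Let $\ell(v)=1-f(x_t,v)$ and $F_t=\sum_{v:q_t(v)>0}q_t(v)/(q_t(v)+\gamma)$. Conditionally on the past, the context and the advice,
$$\mathbb E\hat\ell_{t,k}\le\ell(V_k),\qquad \mathbb E\langle p_t,\hat\ell_t\rangle\ge\sum_vq_t(v)\ell(v)-\gamma F_t,\qquad \mathbb E\sum_ip_{t,i}\hat\ell_{t,i}^2\le F_t.$$
For $\psi(p)=p\log p$ it follows that
$$R(T)\le\frac{\log N}\eta+\Big(\gamma+\frac\eta2\Big)\sum_t\mathbb EF_t.$$
With $\gamma=0$ we have $F_t=D([N])$. Lemma 1 and the optimal $\eta$ give Theorem 1(i).

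Next take $\gamma=\eta/2$. We have $F_t\le|B_\tau|+\gamma^{-1}\sum_ip_{t,i}\mathbf 1\{V_i\notin B_\tau\}$, and $p_t$ is independent of the current context and noise. Lemma 2 with $\tau=\sigma/\sqrt\eta$ gives $\mathbb EF_t\le2\sigma/\sqrt\eta$. The choice $\eta=(\log N/(\sigma T))^{2/3}$ yields the second bound of Theorem 2(i).

For the first bound, take $\psi(p)=-4p^{3/4}$ and $\gamma=0$, so that $1/\psi''(p)=\frac43p^{5/4}$. The conditional mean of $\sum_ip_{t,i}^{5/4}\hat\ell_{t,i}^2$ is at most
$$\sum_{v:q_t(v)>0}\ \max_{i:V_i=v}p_{t,i}^{1/4}=\int_0^1D(\{i:p_{t,i}>u^4\})\,du.$$
The set in the integrand has at most $\min\{N,u^{-4}\}$ elements. By Lemma 2, the integral has mean at most
$$2\sigma\int_0^\infty\min\{\sqrt N,u^{-2}\}\,du=4\sigma N^{1/4}.$$
Thus (1) gives $R(T)\le N^{1/4}(4/\eta+\frac83\eta\sigma T)$. Take $\eta=(\sigma T)^{-1/2}$. ∎

## B Lower Bounds for the Race Sampler

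In Appendices B and C, $N$ exceeds a sufficiently large universal constant.

**Hidden States:** We describe instances through a *state*, drawn i.i.d. from a finite set and not shown to the learner. The state determines the experts' distributions and the means of the Bernoulli rewards. A lower bound for a finite family of such instances transfers to Section 3, provided their divergences, averaged over states, are strictly below the allowed bound.

To see this, make the context uniform on $[L]$ and attach an independent state to each context. As $L\to\infty$, the divergences and expert means of this random instance converge in probability to those of the hidden-state instance. With probability at least $1-T^2/L$ no context repeats. On that event the contexts are uninformative labels that the learner could have generated itself. Since $|R(T)|\le T$, the error in the reduction tends to zero, uniformly over learners.

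### B.1 A Testing Lemma

Suppose that in each round the learner sees i.i.d. side information $S$. This determines disjoint, possibly empty sets $A_v\subseteq[N]$, one for each arm, whose joint law is invariant under permutations of $[N]$. Put $b(v)=N/|A_v|$, with $b(v)=0$ if $A_v=\emptyset$. Define
$$d=\mathbb E|\{v:A_v\neq\emptyset\}|,\qquad b_i=\sum_vb(v)\mathbf 1\{i\in A_v\},$$
$$g_0(v)=-b(v),\qquad g_i(v)=b(v)\big(2\cdot\mathbf 1\{i\in A_v\}-1\big).$$
Then $b_i\le N$, and $\mathbb Eb_i=d$ by symmetry. The *shortfall* in round $t$ is
$$\delta_i(t)=b_i-g_i(v_t)=b_i+b(v_t)-2b(v_t)\mathbf 1\{i\in A_{v_t}\}\ge0.$$

Let $P_0,\dots,P_N$ be environments with the same law of $S$, and write $\mathbf E_i$ for expectation under $P_i$. Under $P_i$, arm $v$ gives a Bernoulli reward with mean $\theta_i(S,v)\in[\frac14,\frac34]$, where
$$|\theta_i(S,v)-\theta_0(S,v)|\le\epsilon\big(2b(v)\mathbf 1\{i\in A_v\}+1\big).\tag{2}$$

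**Lemma 3.** Let $d\ge8$, and suppose that one of the following holds.

(a) $T\ge N$ and $\epsilon^2dT=10^{-4}$.

(b) Every nonempty $A_v$ has at least $N^{9/10}$ elements, and $\epsilon^2dT=10^{-4}\log N$.

Then every learner satisfies $\Delta:=\frac1N\sum_{i=1}^N\mathbf E_i\sum_{t\le T}\delta_i(t)\ge dT/8$.

**Proof.** For means in $[\frac14,\frac34]$, the Bernoulli KL divergence is at most $\frac{16}3$ times their squared difference. By (2), one round therefore contributes at most
$$43\epsilon^2\big(b(v_t)^2\mathbf 1\{i\in A_{v_t}\}+1\big)\tag{3}$$
to the divergence between $P_0$ and $P_i$, in either direction.

*Case (a).* Let $B=dT$. Let $\tau$ be the first round in which $\sum_{s\le t}b(v_s)\ge B$, or $T$ if there is none. Put
$$\Sigma_i=\sum_{t\le T}b_i(t),\qquad Z_i=\sum_{t\le\tau}b(v_t)\mathbf 1\{i\in A_{v_t}\}.$$
Keeping only the rounds up to $\tau$ shows that
$$\sum_{t\le T}\delta_i(t)\ge\Phi_i:=\big(\min\{B,\Sigma_i\}-2Z_i\big)_+\in[0,B].$$
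We have $\mathbb E\Sigma_i=B$ and $\mathbb E\Sigma_i^2\le B^2+NB\le2B^2$. The inequality $\min\{B,y\}\ge y-y^2/(4B)$ gives $\mathbb E\min\{B,\Sigma_i\}\ge B/2$. Also $\frac1N\sum_iZ_i\le T$. Hence $\frac1N\sum_i\mathbf E_0\Phi_i\ge B/2-2T\ge B/4$.

The variable $\Phi_i$ is determined by the side information, the learner's randomness and the rewards before round $\tau$. By (3), the divergence $\mathrm{KL}(P_0\|P_i)$ on these variables is at most $43\epsilon^2(B+T)\le0.0086$, on average over $i$. By the inequalities of Pinsker and Jensen, replacing $\mathbf E_0$ by $\mathbf E_i$ loses at most $B/8$ on average. This proves the claim.

*Case (b).* Let $L_i(t)$ be the likelihood ratio of $P_i$ to $P_0$ after $t$ rounds. Let $\tau_i$ be the first round with $L_i(t)\ge N^{1/4}$, or $T$ if there is none. The weights
$$u_i(t)=L_i(t-1)\mathbf 1\{t\le\tau_i\}\le N^{1/4}$$
are determined before round $t$. Write $\bar u(t)$ for their average over $[N]$, and $\bar u_v(t)$ for their average over a nonempty $A_v$.

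Given the past and its size, $A_v$ is a uniformly random subset of $[N]$. The variance bound for sampling without replacement shows that $|\bar u_v-\bar u|$ has conditional mean at most $N^{1/4}|A_v|^{-1/2}\le N^{-1/5}$. Since $1\le b(v)\le N^{1/10}$ for nonempty $A_v$, the variable
$$e_t=\sum_{v:A_v\ne\emptyset}b(v)|\bar u_v(t)-\bar u(t)|$$
satisfies $\mathbf E_0e_t\le dN^{-1/10}$. For every arm $v$,
$$\frac1N\sum_{i\in A_v}u_ib(v)\le\bar u+e_t,\qquad \frac1N\sum_{i\in A_v}u_ib(v)^2\le b(v)\bar u+e_t.\tag{4}$$

Let
$$U=\frac1N\sum_i\mathbf E_i\tau_i=\mathbf E_0\sum_t\bar u(t),\qquad W=\mathbf E_0\sum_t\bar u(t)b(v_t).$$
Keep the shortfalls up to $\tau_i$, change measure to $P_0$ and use (4). This gives
$$\Delta\ge(d-2)U+W-2dTN^{-1/10}.$$
Suppose $\Delta<dT/8$. For large $N$ it follows that $\frac34dU+W\le dT/4$, so $U\le T/3$ and $W\le dT/4$.

Let $\mathcal K$ be the average over $i$ of $\mathrm{KL}(P_i\|P_0)$ on the history up to $\tau_i$. By (3) and (4),
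$$\mathcal K\le43\epsilon^2(W+U+dTN^{-1/10})\le0.0043\log N.$$
On the other hand, $U\le T/3$ implies $\frac1N\sum_iP_i(\tau_i<T)\ge\frac23$, while Ville's inequality gives $P_0(\tau_i<T)\le N^{-1/4}$. By data processing, $\mathcal K\ge\frac16\log N-\log2$. This is a contradiction for large $N$. ∎

### B.2 Experts with Favourite Arms

Fix $G\le N$, $K=100G$ and $1\le w\le K$. The state splits the experts uniformly at random into $G$ groups whose sizes differ by at most one. It gives the groups distinct, uniformly random *favourite* arms. If $\rho(i)$ is the favourite of expert $i$, then
$$\pi_i(v)=\frac{1+w\mathbf 1\{v=\rho(i)\}}{K+w}.$$
Equivalently, the expert plays its favourite with probability $\alpha=w/(K+w)$ and a uniform arm otherwise. Note that $\alpha G\ge w/200$.

The ratio $r_{ij}$ is at most $1+w$ at $\rho(i)$, which has probability at most $2w/K$ under $\pi_i$. It is at most $1$ elsewhere. Using $ew\le e^w$, in every state we get
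$$\sigma_{ij}^2\le1+4w^2/K,\qquad e^{M_{ij}}\le e+2e^{2w}/K.$$
We use two choices of parameters:

- **For Assumption 1:** $G=\lfloor N^{1/20}\rfloor$ and $w=(M+\log G)/2$. Then $e^{M_{ij}}\le e+e^M/50<e^M-1$.
- **For Assumption 2:** $G=N$ and $w=\sigma\sqrt N$. Then $\sigma_{ij}^2\le1+\sigma^2/25<\sigma^2-1$.

### B.3 Proof of Theorems 1(ii) and 2(ii)

Under the race, identical experts give identical advice. We may therefore reduce $N$ by a factor of at most two, filling the remaining places with copies, so that $G$ divides $N$.

In environment $P_0$, the favourite arms have mean $\frac12-\epsilon G$ and the other arms have mean $\frac12+\epsilon G/99$. These means average to $\frac12$. In $P_i$, we add $2\epsilon G$ to the mean of $\rho(i)$. Setting $d=\alpha G$, we have $\mu_i\ge\frac12+\epsilon d$ under $P_i$.

Let $v_0=\arg\min_v\xi_v$. The overshoots $\xi_v-\xi_{v_0}$, for $v\ne v_0$, are independent standard exponentials. Give $v_0$ an artificial, independent overshoot with the same law. Call an arm *marked* if its overshoot is less than $w\xi_{v_0}$. The marked set is exchangeable and independent of $v_0$ and of the state. Each arm is marked with probability $\alpha$. An expert recommends its favourite if that arm is marked, and recommends $v_0$ otherwise.

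Let $S$ reveal $v_0$, the marked favourite arms and their groups. Since $S$ determines the advice, revealing it can only help the learner. Let $A_v$ be the group of $v$ if $v$ is a marked favourite, and empty otherwise. The number $J$ of marked favourites has mean $d$.

Under $P_i$, a marked favourite has mean exactly $\frac12+\epsilon g_i(v)$. The other $K-J\ge99G$ arms are exchangeable given $S$, so each has conditional mean
$$\frac12+\frac{\epsilon G\big(J+2\cdot\mathbf 1\{\rho(i)\text{ is unmarked}\}\big)}{K-J}\le\frac12+\frac{\epsilon(J+2)}{99}.$$
Under $P_0$ the same formula holds without the indicator, so (2) is satisfied. Provided $\epsilon G\le\frac14$, Lemma 3 shows that the regret averaged over $P_1,\dots,P_N$ is at least
$$\epsilon\Delta-\epsilon T(d+2)/99\ge\epsilon dT/10.$$

For Theorem 1, the groups have at least $N^{9/10}$ members and $d\ge c(M+\log N)$. Choose $\epsilon$ as in case (b). The condition $T\ge N$ ensures $\epsilon G\le\frac14$, and the regret is at least $c\sqrt{dT\log N}$.

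For Theorem 2, first suppose $T\ge N^{3/2}/\sigma$, which implies $T\ge N$. Here $d\ge\sigma\sqrt N/200$. Choose $\epsilon$ as in case (a). Then $(\epsilon G)^2\le0.02$, and the regret is at least $cN^{1/4}\sqrt{\sigma T}$.

For smaller $T$, apply this bound to $N'=\lfloor(\sigma T)^{2/3}\rfloor$ experts and add copies. The condition $T\ge C\sigma^2$ makes $N'$ sufficiently large and at least $\sigma^2$. The resulting bound is $c(\sigma T)^{2/3}$. ∎

## C Lower Bounds for Every Sampler

Rewards may depend on the state but not on the advice. The next lemma shows that rare, nearly deterministic states can imitate any sufficiently weak dependence on the advice.

**Lemma 4.** Fix a sampler and a state distribution whose advice law $Q_0$ is exchangeable over the experts. For $0<\beta\le\frac12$, one can add states of total probability $\beta$ with the following properties.

(i) In the new states, all likelihood ratios are at most $5NK$.

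(ii) The new advice law $Q$ is exchangeable, and $Q\ge Q_0/2$.

(iii) For every $h:[K]^N\times[K]\to[-\beta/10,\beta/10]$, there are reward means in $[0,1]$ under which arm $v$ has conditional mean $\frac12+h(a,v)$ given advice $a$.

**Proof.** For each $a\in[K]^N$, introduce a state in which expert $i$ plays $a_i$ with probability $1-1/(5N)$ and a uniform arm otherwise. This gives (i).

By a union bound, any sampler outputs $a$ in this state with probability at least $4/5$. The transition matrix from new states to advice is therefore $\mathsf P=\frac45\mathsf I+\frac15\mathsf H$ for a stochastic matrix $\mathsf H$. Its inverse is
$$\mathsf P^{-1}=\frac54\sum_{k\ge0}(-\mathsf H/4)^k.$$

Treat measures as row vectors, and let $\lambda=\sum_{k\ge0}2^{-k-1}Q_0\mathsf H^k$. This probability vector satisfies $Q_0\le2\lambda$ and $\lambda\mathsf H\le2\lambda$. Give the new state $a$ probability $\beta\lambda(a)$, and scale the old probabilities by $1-\beta$. Then
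$$Q=(1-\beta)Q_0+\beta\lambda\mathsf P\le2\lambda.$$
The symmetry of the sampler makes $\lambda$ and $Q$ exchangeable, which gives (ii).

For (iii), let $y_v(a)=h(a,v)Q(a)$ and $\phi_v=y_v\mathsf P^{-1}$. Entrywise,
$$|\phi_v|\le\frac54\cdot\frac\beta5\sum_{k\ge0}4^{-k}\lambda\mathsf H^k\le\frac{\beta\lambda}2.$$
Give every arm mean $\frac12$ in the old states. In a new state $a$ with $\lambda(a)>0$, give arm $v$ mean $\frac12+\phi_v(a)/(\beta\lambda(a))\in[0,1]$. By Bayes' rule, its conditional mean given advice $a$ is
$$\frac12+\frac{(\phi_v\mathsf P)(a)}{Q(a)}=\frac12+h(a,v).\qquad∎$$

**Proof of Theorem 3.** Start from the experts of Section B.2. Under the given sampler, let $d_s$ be the expected number of arms recommended by at least $s$ experts. On average, at least $\alpha N$ experts recommend their own favourite, and each group has at most $2N/G$ members. Hence $\alpha N\le sd_1+(2N/G)d_s$, which gives
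$$w/200\le(sG/N)\,d_1+2d_s.\tag{5}$$

Apply Lemma 4 with $\beta=e^{-5NK}$ under Assumption 1, and with $\beta=1/(5NK)$ under Assumption 2. The new states add at most $1$ to $e^{M_{ij}}$ or to $\sigma_{ij}^2$, respectively. The assumption therefore still holds strictly.

Let $S$ be the advice. Let $A_v=\{i:V_i=v\}$ if this set has at least $s$ elements, and $A_v=\emptyset$ otherwise. Then $d\ge d_s/2$. Define $P_0,\dots,P_N$ by Lemma 4(iii) with $h=\epsilon g_i$. This is allowed when $\epsilon N\le\beta/10$, which the stated horizons ensure for the choices below.

Under $P_i$, expert $i$ has mean $\frac12+\epsilon d$. By Lemma 3, the average regret is at least $\epsilon\Delta\ge\epsilon dT/8$.

Under Assumption 2, take $s=1$. Then (5) gives $d_1\ge\sigma\sqrt N/600$, and case (a) proves part (ii).

Under Assumption 1, apply (5) with $s=N^{9/10}$. There are two possibilities:

- If $d_s\ge w/800$, use case (b) with this $s$.
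- Otherwise $d_1\ge wN^{1/20}/400\ge w\log N$. Use case (a) with $s=1$.

In both cases the regret is at least $c\sqrt{wT\log N}$. Since $w\ge c(M+\log N)$, part (i) follows. ∎

## D Independent Draws

**Proof of Theorem 4(i).** We use paired perturbations of the uniform distribution, as in [17]. Split the arms into pairs. For each $k\le n$, the state assigns opposite signs $s_k(v)=\pm1$ to the two arms of each pair, uniformly and independently over pairs and experts. Let $\pi_k(v)=(1+\epsilon s_k(v))/K$, and let the remaining experts be uniform.

Under $P_0$ all arms have mean $\frac12$. Under $P_i$, for $i\le n$, arm $v$ has mean $\frac12+s_i(v)/4$, so $\mu_i=\frac12+\epsilon/4$.

Let $n_k(v)$ count the draws of expert $k$ that fall in the pair containing $v$. By Bayes' rule,
$$|\mathbb E[s_k(v)\mid\text{draws}]|\le\tanh\big(n_k(v)\operatorname{artanh}\epsilon\big)\le\epsilon n_k(v).$$
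The regret under $P_i$ is therefore at least $\frac\epsilon4(T-\mathbf E_iZ_i)$, where $Z_i=\sum_tn_i(v_t)$.

The $nm\le K$ relevant draws fall in independent, uniformly random pairs. Thus $h=\max_v\sum_{k\le n}n_k(v)$ satisfies $\mathbb P(h\ge j)\le nm2^j/j!$. It follows that $\mathbb Eh^2\le\kappa^2$ for some $1\le\kappa=O(\log(2nm))$. Consequently
$$\frac1n\sum_i\mathbf E_0Z_i\le\frac{\kappa T}n,\qquad \frac1n\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\epsilon^2\kappa^2T}n.$$

In every environment, $Z_i$ has second moment at most $\kappa^2T^2$. Cauchy–Schwarz and the inequality $\int(\sqrt{dP_i}-\sqrt{dP_0})^2\le\mathrm{KL}(P_0\|P_i)$ give
$$\mathbf E_iZ_i\le\mathbf E_0Z_i+2\kappa T\sqrt{\mathrm{KL}(P_0\|P_i)}.$$
Take $\epsilon=\sqrt{n/T}/(8\kappa^2)\le\frac18$, so that all likelihood ratios are below $2$. Since $n\ge4\kappa$, the average of $\mathbf E_iZ_i$ is at most $T/2$. The average regret is therefore at least $\epsilon T/8$. ∎

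**Proof of Theorem 4(ii).** Treating the experts as arms gives regret $O(\sqrt{NT})$ [16, Chapter 9].

For the other bound, run EXP4 on the empirical distributions $\hat\pi_i$ of the current draws, which are unbiased for $\pi_i$. Its regret is at most [6; 16, Chapter 18]
$$\frac{\log N}\eta+\frac{\eta T}2\,\mathbb E\sum_v\max_i\hat\pi_i(v).$$
At a fixed context, the binomial moment generating function gives
$$\mathbb E\max_i\hat\pi_i(v)\le\frac1m\log\sum_i\mathbb Ee^{m\hat\pi_i(v)}\le\frac{\log N}m+2\max_i\pi_i(v).$$
Under the race, arm $v$ appears in the advice with probability at least $\max_i\pi_i(v)$. Lemma 1 therefore implies $\mathbb E\sum_v\max_i\pi_i(v|X)\le M+2\log N$. Summing over $v$ and optimizing $\eta$ completes the proof. ∎
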